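\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{{\bf V}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Remark}[Proposition]{Remark}

\begin{document}

\begin{center}
{\LARGE Inhibitory Networks of Three Neurons,}

\vspace{.2cm}
{\LARGE Sensitive Sets and Zero Entropy Dynamics}

\vspace{.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Catsigeras and Guiraud proved that the stable orbits of a piecewise contractive map converge to limit cycles, and left open what the remaining, sensitive, orbits can do. We answer this question up to measure-theoretic isomorphism, for the ergodic measures that give no mass to the discontinuities. Such a measure has zero entropy. Conversely, every ergodic zero entropy transformation of a non-atomic standard probability space is realized by the piecewise contractive return map of a network of three inhibitory integrate and fire neurons. All the examples have the same constant weights. One neuron is leaky, and the other two are arbitrarily small $C^\infty$ perturbations of it. The measure lives on a Cantor set that touches the discontinuities at a single point. It describes the statistics of every initial state outside finitely many arcs of the Poincar\'e section, and these statistics are stable under small bounded noise. In particular, the attractor of a piecewise contractive network can be mixing. With two inhibitory neurons only periodic orbits and circle rotations occur.
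\end{abstract}

\section{Introduction}

Many systems of interacting units dissipate most of the time and switch abruptly at isolated instants. Dissipation brings nearby states together, while a switch can separate them, and the long term behavior depends on which effect prevails. Integrate and fire (IF) neural networks are a standard example. The membrane potentials obey
\begin{equation}\label{MODEL}
\dot V_i=f_i(V_i)+\sum_{j\neq i}H_{ji}\sum_{t_j}\delta(t-t_j),\qquad i\in\{1,\dots,n\},
\end{equation}
where $t_j$ runs over the instants at which $V_j$ reaches a threshold $\theta$ and is reset to $0$. A neuron is \emph{leaky} if $f_i$ is affine and decreasing, and \emph{inhibitory} if its outgoing weights are negative.

Catsigeras and Guiraud \cite{CG} studied networks of identical leaky neurons, at least one of them inhibitory, under four hypotheses (H1)--(H4). The main one requires the interactions to be strong enough. They showed that the return map from one spike to the next is then piecewise contractive. For an arbitrary piecewise contractive map, they split the phase space into a stable set and a sensitive set, and proved that every stable orbit is attracted by one of countably many limit cycles. They point out that this theorem covers any neural model whose return map is piecewise contractive. Two questions are left open in \cite[Sections 5.3 and 6]{CG}: which attractors the sensitive set can have, and whether they can be chaotic.

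The known answers are of three kinds. First, periodic behavior is generic in several classes of inhibitory networks and piecewise contractions; see \cite{CRB} and, without global injectivity, \cite{JL}. Second, the exceptional behavior is well understood on the interval. The attractor of a piecewise injective map consists of finitely many periodic orbits and minimal Cantor sets \cite{CCG}. For injective maps the itineraries have eventually affine complexity \cite{CGM,P}, and the non-periodic ones come from interval exchanges \cite{P}, which are never mixing \cite{Ka}. Third, in higher dimension there are examples with positive topological entropy, due to Kruglikov and Rypdal \cite{KR} and to Catsigeras, Guiraud, Meyroneinc and Ugalde \cite{CGMU}. Their attractors lie inside the discontinuity set, where the contraction hypothesis says nothing about the map. The authors of \cite{CGMU} note that the ergodic theory of these systems is almost unexplored. We know of no earlier example of a piecewise contractive map with a non-atomic mixing measure carried by its continuity pieces.

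We determine how far the theorem of \cite{CG} extends to the sensitive set at the level of invariant measures. Of all the properties of a limit cycle, zero entropy is the one that survives. In short form:

\begin{Theorem}\label{SHORT}
Let $T$ be an ergodic measure preserving transformation of a non-atomic standard probability space.

\noindent 1) If $T$ is isomorphic to a piecewise contractive map equipped with an invariant measure that gives no mass to the discontinuity set, then $T$ has zero entropy.

\noindent 2) If $T$ has zero entropy, there is a network (\ref{MODEL}) of three inhibitory neurons with the following properties. Its return map $\rho$ is piecewise contractive in a forward invariant compact set $\Sigma^*$ and has a unique invariant measure $\mu$ there. This measure gives no mass to the discontinuity set, and $(\rho,\mu)$ is isomorphic to $T$. Outside a finite union of arcs, every point of the two-dimensional Poincar\'e section has an orbit that enters $\Sigma^*$ and is equidistributed with respect to $\mu$.

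The network can be taken arbitrarily close to one fixed leaky network satisfying (H1)--(H4): it has the same weights and the same $f_3$, while $f_1$ and $f_2$ are perturbed arbitrarily little in the $C^\infty$ topology.
\end{Theorem}

Part 1) is a short observation, proved in Section \ref{SECMODEL} as Theorem \ref{ZERO}. Part 2) is the main result. It follows from Theorem \ref{MAIN} of Section \ref{SECASYMPT}, which realizes any infinite minimal subshift of zero entropy, up to the doubling of points of one orbit. The attractor meets the discontinuity set at exactly one point, and with no contact at all it would be periodic \cite{CG,CGMU}. The number of neurons is also optimal among inhibitory networks (Proposition \ref{TWO}). We do not claim part 2) for exactly affine $f_i$ together with constant weights.

In our network two neurons race to the threshold, and the timing of the third keeps a record of the past winners. Before the perturbation, the possible records form the Cantor set of an iterated function system contained in the line of ties, a configuration similar to \cite[Example 5.1]{CGMU}. In Section \ref{SECNET} we bend this Cantor set slightly to either side of the line. This lets us prescribe the next winner as any function of the past that is continuous except at one point. In Section \ref{SECFORK} we show that every infinite minimal subshift of zero entropy is generated by such a function, after a suitable recoding.

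That zero entropy systems can be recoded so as to be predictable from a finite part of the past goes back to Kalikow, Katznelson and Weiss \cite{KKW}. Hochman \cite{H} obtained uniquely ergodic models in which each past has at most two futures, and Downarowicz and Lacroix \cite{DL} built extensions without asymptotic pairs. From this line of work we take the idea of announcing the future in a sparse set of positions. We give a complete proof of the version that we need, in which only one past is ambiguous.

\section{Inhibitory networks and piecewise contractive maps}\label{SECMODEL}

\subsection{The model and its return map}\label{SUBMODEL}

Fix $\alpha<0<\theta$. An \emph{inhibitory network} is given by constants $H_{ji}<0$, for $j\neq i$, and by $C^\infty$ functions $f_i$ on $[\alpha,\theta]$ with $f_i>0$ and $f_i'<0$. The state $\V\in[\alpha,\theta]^n$ follows $\dot V_i=f_i(V_i)$ until some potential reaches $\theta$. If $J$ is the set of neurons that reach it at this instant, the state jumps according to
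\[
V_i\mapsto 0\quad(i\in J),\qquad V_i\mapsto\max\Big\{\alpha,\ V_i+\sum_{j\in J}H_{ji}\Big\}\quad(i\notin J).
\]
The \emph{Poincar\'e section} $\Sigma$ is the set of states with at least one zero coordinate. The \emph{return map} $\rho:\Sigma\to\Sigma$ gives the state just after the next jump. When $f_i(V)=\gamma(\beta-V)$ for all $i$, this is the purely inhibitory case of the model of \cite{CG}. The hypotheses (H1), (H2) and (H4) of that paper then hold by construction, and (H3) reads
\begin{equation}\label{H3}
\begin{gathered}
2\beta<\alpha+2\theta+\sqrt{\alpha^2+4\theta^2},\\
2\min_{j\neq i}|H_{ji}|>\sqrt{(\beta-\theta)^2+4(\beta-\theta)(\beta-\alpha)}-(\beta-\theta).
\end{gathered}
\end{equation}

\subsection{The sensitive set and its invariant measures}

Throughout, $\|\cdot\|$ is the supremum norm, and invariant measures are Borel probability measures. The next notions are those of \cite[Section 5]{CG}.

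\begin{Definition}\label{PC}
A map $\rho$ of a compact set $\Sigma^*\subset\R^n$ into itself is \emph{piecewise contractive} if there are finitely many disjoint relatively open \emph{pieces}, with dense union, such that $\rho$ is Lipschitz with constant $\lambda<1$ on each of them and has a jump bounded away from zero on their boundaries. The complement $\Delta$ of the union of the pieces is the \emph{discontinuity set}.

A point $x$ is \emph{stable} if for each $\varepsilon>0$ there is $\delta>0$ such that, for all $p\geq0$ and $k\geq1$, the inequality $\|\rho^p(x)-x'\|<\delta$ implies $\|\rho^{p+k}(x)-\rho^k(x')\|<\varepsilon$. Otherwise $x$ is \emph{sensitive}. A \emph{limit cycle} is a periodic orbit which is the $\omega$-limit set of all the points of one of its neighborhoods.
\end{Definition}

Theorem 5 of \cite{CG} states that the $\omega$-limit set $\omega(x)$ of a stable point is a limit cycle, and that there are countably many such cycles. By Poincar\'e recurrence, a non-atomic invariant measure therefore lives on the sensitive set. Definition \ref{PC} imposes no contraction on $\Delta$, so only the measures with $\mu(\Delta)=0$ can be expected to obey a general restriction.

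\begin{Theorem}\label{ZERO}
Let $\rho$ be a Borel map of a compact set $E\subset\R^n$ into itself and let $\mu$ be an invariant measure. Suppose that $\rho$ is Lipschitz with constant $\lambda<1$ on each of finitely many disjoint Borel sets $E_1,\dots,E_p$ whose union has full measure. Then $(\rho,\mu)$ has zero entropy.
\end{Theorem}

\begin{proof}
The natural extension of $(\rho,\mu)$ is a stationary process $(x^t)_{t\in\Z}$ with $x^{t+1}=\rho(x^t)$, and it has the same entropy. Define $i_t$ by $x^t\in E_{i_t}$. If two realizations have the same symbols $i_{-k},\dots,i_{-1}$, their positions at time $0$ are at distance at most $\lambda^k\operatorname{diam}E$. Hence $x^0$ is almost surely a measurable function of $(i_t)_{t<0}$. It follows that the finite partition defined by $i_0$ is a generator, and also that $i_0$ is a function of $(i_t)_{t<0}$. By the Kolmogorov--Sinai theorem, the entropy is the conditional entropy of $i_0$ given $(i_t)_{t<0}$, which is zero.
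\end{proof}

This proves part 1) of Theorem \ref{SHORT}.

\begin{Remark}\label{ALLMEAS}
Consider a network of \cite{CG} that satisfies (H1)--(H4) and has at least one inhibitory neuron. By \cite[Propositions 3.6, 3.8 and 3.9]{CG}, all orbits enter in bounded time a forward invariant compact set in which $\rho$ uniformly contracts pairs of states with the same firing set $J$. So Theorem \ref{ZERO} applies to \emph{all} the invariant measures of these networks, including those that charge the discontinuities.
\end{Remark}

\section{A family of networks of three neurons}\label{SECNET}

\subsection{The parameters}

Set $b=1000$, $\theta=b-1$, $\alpha=-b$ and
\begin{equation}\label{WEIGHTS}
H_{12}=H_{21}=-(b-1),\qquad H_{13}=-\frac b3,\qquad H_{23}=-\frac b6,\qquad H_{31}=H_{32}=-(b-5).
\end{equation}
The reference network has $f_1=f_2=f_3=f$, where $f(V)=b-V$. It satisfies (\ref{H3}) with $\beta=b$: the right-hand side of the first inequality exceeds $3000$, and that of the second is smaller than $90$.

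We call $(g_1,g_2)$ an \emph{admissible pair} if each $g_k\in C^\infty(\R)$ is supported in $[3/2,4]\cup[11/2,7]$ and $|g_k|,|g_k'|,|g_k''|\leq1/100$. Put $g_3=0$. Each $G_k(z):=z+g_k(z)$ is an increasing diffeomorphism of $\R$, and we define $f_k$ on $[\alpha,\theta]$ by
\begin{equation}\label{FK}
f_k\big(b-G_k(z)\big)=z\,G_k'(z),\qquad z\in[1,2b].
\end{equation}
The right-hand side is positive and has positive derivative, so $f_k>0$ and $f_k'<0$. Moreover $f_3=f$, and $f_k\to f$ in $C^r$ when $g_k\to0$ in $C^{r+1}$.

We use the coordinates $x_k\in[1,2b]$ defined by $V_k=b-G_k(x_k)$. By (\ref{FK}), the sub-threshold equations become $\dot x_k=-x_k$. The threshold is $x_k=1$ and the reset value is $x_k=b$. Thus, if $m=\min_kx_k$ and $J=\{k: x_k=m\}$,
\begin{equation}\label{RETURN}
\rho_k(x)=b\quad(k\in J),\qquad \rho_k(x)=\min\Big\{2b,\ G_k\Big(\frac{x_k}{m}\Big)+\sum_{j\in J}|H_{jk}|\Big\}\quad(k\notin J).
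\end{equation}
We have used that the values after a jump are at least $b/6$, where $G_k$ is the identity. In particular $\rho(\Sigma)\subset[b/6,2b]^3$, and on this cube the change of coordinates is the isometry $V_k=b-x_k$.

\subsection{A contractive zone}

Put $\ell_0=2$, $\ell_1=3$, $\ell_2=6$ and $I_j=[b/\ell_j+1,\,b/\ell_j+2]$. Let $\Sigma^*\subset\Sigma$ be the union of the five \emph{boxes}
\begin{gather*}
Q=[b-5,b-1]^2\times\{b\},\qquad R_0=\{b\}\times\{b\}\times I_0,\qquad R_1=\{b\}\times[b-1,b+1]\times I_1,\\
R_2=[b-1,b+1]\times\{b\}\times I_2,\qquad R_3=[b+\tfrac12,b+\tfrac32]^2\times\{b\}.
\end{gather*}
They have diameter at most $4$ and are at mutual distance larger than $1$. Split $Q$ into
\[
Q_1=Q\cap\{x_1<x_2\},\qquad Q_2=Q\cap\{x_2<x_1\},\qquad \Delta=Q\cap\{x_1=x_2\}.
\]
From $Q_k$ the neuron $k$ fires alone, and we set $\iota(x)=k$. From $\Delta$ the neurons $1$ and $2$ fire together, and we set $\iota(x)=0$. From the other four boxes the neuron $3$ fires alone, and we set $\iota(x)=3$. By (\ref{RETURN}), we have $\rho(x)=F_{\iota(x)}(x)$ on $\Sigma^*$, where
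\begin{align*}
F_0(x)&=\big(b,\ b,\ b/x_1+b/2\big),\\
F_1(x)&=\big(b,\ x_2/x_1+b-1,\ b/x_1+b/3\big),\\
F_2(x)&=\big(x_1/x_2+b-1,\ b,\ b/x_2+b/6\big),\\
F_3(x)&=\big(G_1(x_1/x_3)+b-5,\ G_2(x_2/x_3)+b-5,\ b\big).
\end{align*}
We regard $F_0$, $F_1$ and $F_2$ as defined on the whole of $Q$. They do not depend on $(g_1,g_2)$.

\begin{Lemma}\label{ZONE}
For every admissible pair,
\begin{equation}\label{INCL}
F_j(Q)\subset R_j\quad(j=0,1,2),\qquad F_3(R_2)\subset R_3,\qquad F_3(R_0\cup R_1\cup R_3)\subset Q,
\end{equation}
and each $F_j$ is Lipschitz with constant $1/10$. The map $\rho:\Sigma^*\to\Sigma^*$ is piecewise contractive, with discontinuity set $\Delta$.
\end{Lemma}

\begin{proof}
On $Q$ we have $x_1/x_2,\,x_2/x_1\in(0.99,1.01)$ and $b/x_1,\,b/x_2\in(1,1.01)$, which gives the first inclusion. For $x\in R_j$, with $j\leq2$, and $k\in\{1,2\}$,
\begin{equation}\label{LEVEL}
\Big|\frac{x_k}{x_3}-\ell_j\Big|=\frac{|x_k-\ell_jx_3|}{x_3}\leq\frac{(1+2\ell_j)\ell_j}{b}\leq0.078 .
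\end{equation}
On $R_3$ the ratios $x_k/x_3$ lie in $(1,1.01)$. Hence the first two coordinates of $F_3(x)$ are within $1/10$ of $b-3$, $b-2$, $b+1$ and $b-4$ for $x$ in $R_0$, $R_1$, $R_2$ and $R_3$ respectively. This proves (\ref{INCL}).

On the convex set $[b/6,2b]^3$, a ratio $x_k/x_i$ is Lipschitz with constant $6/b+72/b=0.078$. Since $|G_k'|\leq1.01$, each $F_j$ is Lipschitz with constant $1/10$. The pieces are $Q_1,Q_2,R_0,\dots,R_3$. The sets $\Delta$, $Q_1$ and $Q_2$ are mapped into $R_0$, $R_1$ and $R_2$, so the jump along $\Delta$ is at least $b/6-1$.
\end{proof}

In \cite{CG} the jump condition is obtained from the assumption $H_{ji}\neq-\theta$. Our weights have $H_{12}=H_{21}=-\theta$, and it is the third neuron that provides the jump.

\begin{Lemma}\label{ABSORB}
For every admissible pair there is a finite union of smooth arcs $\mathcal N\subset\Sigma$, disjoint from $\Sigma^*$, such that $\rho^4(\Sigma\setminus\mathcal N)\subset\Sigma^*$. Moreover, from Lebesgue almost every state of $\Sigma$ with non-negative potentials, no two neurons ever fire together.
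\end{Lemma}

The proof is in Appendix \ref{APPABSORB}. Some exceptional set is unavoidable, since the synchronized state $\V=0$ is fixed.

\begin{Remark}\label{READING}
The formulas for $F_0,\dots,F_3$ also describe three \emph{identical leaky} neurons, with $V_k=b-x_k$, in which the two synapses leaving the neuron $3$ have the potential dependent weights $H_{3k}-g_k(b-V_k)$. Such synapses are allowed in the general equation (1) of \cite{CG}. Everything we prove about the dynamics in $\Sigma^*$ holds for this network too.
\end{Remark}

\subsection{Prescribing the next spike as a function of the past}\label{SUBPROG}

By (\ref{INCL}), the symbols $\iota$ read between two visits to $Q$ form one of the three \emph{blocks}
\[
c_0=03,\qquad c_1=13,\qquad c_2=233.
\]
Let $\Lambda\subset\{0,1,2,3\}^{\Z}$ be the set of bi-infinite concatenations of blocks, with arbitrary origin, and let $\sigma$ be the left shift. The \emph{past} of a sequence $a$ is $a^-=(a_t)_{t<0}$. Let $\Lambda^-$ be the compact space of the pasts of the elements of $\Lambda$, and let $\Omega\subset\Lambda^-$ be the clopen set of those that end with a complete block.

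An element of $\Lambda^-$ has exactly one of the forms $\xi$, $\xi j$ with $j\in\{0,1,2\}$, or $\xi23$, where $\xi\in\Omega$. We assign to it the box $Q$, $R_j$ or $R_3$ respectively, and we write $B(a)$ for the box assigned to $a^-$. Then (\ref{INCL}) says that $F_{a_0}(B(a))\subset B(\sigma a)$. So the compact sets
\[
F_{a_{-1}}\circ\dots\circ F_{a_{-k}}\big(B(\sigma^{-k}a)\big),\qquad k\geq1,
\]
are nested and have diameter at most $4\cdot10^{-k}$. Their intersection is a point of $B(a)$ that depends only on $a^-$, and does so continuously. We denote it by $P(a^-)$ or by $P(a)$. It is the state in which the firing history $a^-$ would leave the network, and
\begin{equation}\label{EQUIV}
P(\sigma a)=F_{a_0}(P(a))\qquad\forall\,a\in\Lambda.
\end{equation}

\begin{Proposition}\label{PROGRAM}
Let $\xi^*\in\Omega$ and let $\pi:\Omega\setminus\{\xi^*\}\to\{1,2\}$ be locally constant. For every $r\geq1$ there are admissible pairs of arbitrarily small $C^r$ norm such that $P$ is injective on $\Lambda^-$ and
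\[
P(\xi^*)\in\Delta,\qquad P(\xi)\in Q_{\pi(\xi)}\quad\forall\,\xi\in\Omega\setminus\{\xi^*\}.
\]
\end{Proposition}

\begin{proof}
In this proof $j\in\{0,1,2\}$ and $k\in\{1,2\}$.

\vspace{1ex}
\noindent{\bf Step 1: the block maps.} Let $\Phi_j:Q\to Q$ be the composition of the branches along the block $c_j$, that is, $\Phi_0=F_3\circ F_0$, $\Phi_1=F_3\circ F_1$ and $\Phi_2=F_3\circ F_3\circ F_2$. Let $A_{jk}(x)$ be the quotient of the $k$-th coordinate of $F_j(x)$ by its third coordinate. For any admissible pair, the $k$-th coordinate of $\Phi_j$ is
\begin{equation}\label{BLOCK}
L_j\circ G_k\circ A_{jk},\quad\text{where}\quad L_0(z)=L_1(z)=z+b-5,\quad L_2(z)=\frac{z+b-5}{b}+b-5 .
\end{equation}
For $j=2$ we have used that the ratios $x_k/x_3$ are smaller than $3/2$ on $R_3$, so that $G_k$ acts trivially in the last step.

\vspace{1ex}
\noindent{\bf Step 2: a Cantor set in the line of ties.} Let $U=[b-\frac92,b-\frac32]$ and $U'=[b-\frac{17}4,b-\frac74]$. For $v\in U$ we have $F_j(v,v,b)=(b,b,b/v+b/\ell_j)$, and therefore
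\[
A_{j1}(v,v,b)=A_{j2}(v,v,b)=p_j(v):=\frac{\ell_jv}{v+\ell_j}.
\]
On $U$ we have $0<p_j'<1/10$. Hence the maps $\phi_j:=L_j\circ p_j$ are injective contractions. By (\ref{LEVEL}), they send $U$ within $1/10$ of $b-3$, $b-2$ and $b-4$ respectively, so their images are disjoint subsets of $U'$. Consequently there is a continuous injective map $u:\Omega\to U'$ such that $u(\xi c_j)=\phi_j(u(\xi))$ for all $\xi$ and $j$.

\vspace{1ex}
\noindent{\bf Step 3: bending the line.} The sets $E_k=u\big(\pi^{-1}(k)\cup\{\xi^*\}\big)$ are compact, and $E_1\cap E_2=\{u(\xi^*)\}$. Every closed subset of $\R$ is the zero set of a non-negative $C^\infty$ function. Take such a function $\psi_k$ for $E_k$ and put $\psi=\psi_2-\psi_1$. For $\tau>0$ define the curve
\[
\Gamma(v)=\big(v,\ v+\tau\psi(v),\ b\big),\qquad v\in U.
\]
For $\tau$ small it lies in $Q$. By the choice of $\psi$,
\begin{equation}\label{SIDES}
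\Gamma(u(\xi^*))\in\Delta\qquad\text{and}\qquad\Gamma(u(\xi))\in Q_{\pi(\xi)}\quad\forall\,\xi\neq\xi^*.
\end{equation}

\vspace{1ex}
\noindent{\bf Step 4: making the curve invariant.} Let $\Gamma_k$ be the $k$-th coordinate of $\Gamma$, and consider on $U$ the functions
\[
p_{jk}=A_{jk}\circ\Gamma,\qquad q_{jk}=L_j^{-1}\circ\Gamma_k\circ\phi_j .
\]
Neither involves $(g_1,g_2)$, and both tend to $p_j$ in $C^\infty(U)$ as $\tau\to0$. For $\tau$ small, $p_{jk}$ is thus a diffeomorphism onto its image, and each derivative of its inverse is bounded uniformly in $\tau$. By (\ref{LEVEL}), $p_{jk}(U)$ lies within $1/10$ of $\ell_j$. For fixed $k$, these three intervals are therefore disjoint and contained in $[3/2,4]\cup[11/2,7]$.

Fix a $C^\infty$ function $\chi$ that equals $1$ on $U'$ and is supported in the interior of $U$. Define
\[
g_k=\big(\chi\cdot(q_{jk}-p_{jk})\big)\circ p_{jk}^{-1}\quad\text{on }p_{jk}(U),\quad j=0,1,2,
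\]
and $g_k=0$ elsewhere. Then $g_k$ is smooth and tends to $0$ in every $C^r$ norm as $\tau\to0$. In particular the pair is admissible for $\tau$ small. On $U'$ we have $G_k\circ p_{jk}=q_{jk}$, which by (\ref{BLOCK}) means that $\Phi_j\circ\Gamma=\Gamma\circ\phi_j$ on $U'$. Hence
\[
\Gamma(u(\xi c_j))=\Phi_j\big(\Gamma(u(\xi))\big),\qquad\text{while}\qquad P(\xi c_j)=\Phi_j(P(\xi))
\]
by (\ref{EQUIV}). Every element of $\Omega$ has the form $\xi c_j$, so $\sup_\Omega\|P-\Gamma\circ u\|$ is at most one tenth of itself. Thus $P=\Gamma\circ u$ on $\Omega$, and (\ref{SIDES}) gives the required positions.

It also follows that $P$ is injective on $\Omega$. If two pasts outside $\Omega$ have the same image, they are assigned the same box, so they end with the same incomplete block. Completing it, we obtain by (\ref{EQUIV}) two elements of $\Omega$ with the same image. These are equal, and so are the two pasts.
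\end{proof}

\section{Subshifts with a single fork}\label{SECFORK}

All subshifts are two-sided and have a finite alphabet. A \emph{fork} of a subshift $X$ is the common past of two points $a,a'\in X$ with $a^-=a'^-$ and $a_0\neq a_0'$. An infinite subshift has words of every length with two extensions to the right, so by compactness it has at least one fork.

We use two results of Krieger \cite{Kr82}; see also \cite[Section 10.1]{LM}. Let $Y$ be a subshift without periodic points. The \emph{marker lemma} provides, for every $h\geq1$, a clopen set $M\subset Y$ that every orbit visits at least once in any $2h$ consecutive times, and at most once in any $h$ consecutive times. The \emph{embedding theorem} states that $Y$ is topologically conjugate to a subshift of any mixing subshift of finite type of strictly larger entropy.

Let $\Lambda_{12}\subset\Lambda$ be the set of concatenations of $c_1$ and $c_2$ only. It is the subshift of finite type on $\{1,2,3\}$ with forbidden words $11$, $12$, $21$, $22$, $133$, $231$, $232$ and $333$. It has positive entropy, and it is mixing because the two blocks have coprime lengths. This is the reason for making the neuron $3$ fire twice after the neuron $2$.

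\begin{Proposition}\label{FORK}
Let $Y$ be an infinite minimal subshift of zero topological entropy. There are a minimal subshift $X\subset\Lambda_{12}$, a factor map $\varphi:X\to Y$ and an orbit $O\subset Y$ such that:

\noindent i) the points of $Y\setminus O$ have one preimage, and those of $O$ at most two;

\noindent ii) if $a,a'\in X$ agree on a left half-line, then $\varphi(a)=\varphi(a')$;

\noindent iii) $X$ has exactly one fork.
\end{Proposition}

The proof rests on the following lemma. It says that any clopen set, however small, has room to announce every future disagreement.

\begin{Lemma}\label{ANNOUNCE}
Let $Y$ be as above, let $D\subset Y$ be clopen and non-empty, and let $k\geq1$. There is a continuous function $\zeta:D\to\{0,1\}$ with the following property. If $y,y'\in Y$ agree at all times before $t_0$ and differ at $t_0$, then there is $t\leq t_0-k$ such that $\sigma^ty,\sigma^ty'\in D$ and $\zeta(\sigma^ty)\neq\zeta(\sigma^ty')$.
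\end{Lemma}

\begin{proof}
By minimality there is $d$ such that every orbit visits $D$ in any $d$ consecutive times. For $h\geq k$, take the set $M$ of the marker lemma and decorate each $y\in Y$ as follows:
\[
\hat y_t=\big(y_t,\ {\bf 1}_D(\sigma^ty),\ {\bf 1}_M(\sigma^ty)\big).
\]
We count the words of length $4h$ that occur in decorated sequences. The first two components form a subshift that is conjugate to $Y$ and independent of $h$, so they give $e^{o(h)}$ possibilities. The third has at most four ones, so it gives at most $(4h+1)^4$. We can therefore fix $h\geq k$ so large that there is an injection $e$ of the set of these words into $\{0,1\}^q$, where $q=\lfloor h/d\rfloor$.

Call $s$ a marker of $y$ if $\sigma^sy\in M$. The intervals $[s,s+h)$ attached to the markers are disjoint, and each contains at least $q$ visits to $D$. On the first $q$ of these visits, write in order the bits of $e(\hat y_s\dots\hat y_{s+4h-1})$. Write $0$ on all the other visits to $D$. This rule commutes with the shift, and each bit depends on a bounded window of $y$. So the bit written at time $t$ is $\zeta(\sigma^ty)$ for a continuous function $\zeta$ on $D$.

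Let $y,y'$ be as in the statement. Since $D$ and $M$ are clopen, $\hat y$ and $\hat y'$ agree on a left half-line. Let $t_1\leq t_0$ be the first time at which they differ. There is a marker $s\in(t_1-4h,t_1-2h]$ of $y$. It is also a marker of $y'$, and the two points visit $D$ at the same times of $[s,s+h)$. Since $t_1\in[s,s+4h)$, different words are encoded on these visits. Hence the bits differ at some time $t<s+h\leq t_0-k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{FORK}]
Fix $y^*\in Y$ and let $O$ be its orbit. As $Y$ has no isolated points, there are disjoint non-empty clopen sets $D_1,D_2,\dots$ that do not contain $y^*$ and such that every neighborhood of $y^*$ contains all but finitely many of them. Let $\zeta_k$ be given by Lemma \ref{ANNOUNCE} for $D_k$ and $k$. Define $\zeta=\zeta_k$ on $D_k$, and $\zeta=0$ outside these sets. Then $\zeta$ is continuous on $Y\setminus\{y^*\}$, so
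\[
\big\{(y,z)\in Y\times\{0,1\}^{\Z}\ :\ z_t=\zeta(\sigma^ty)\ \text{ whenever }\sigma^ty\neq y^*\big\}
\]
is a non-empty subshift. Let $X$ be a minimal subshift of it and let $\varphi(y,z)=y$. This map is onto because $Y$ is minimal. A point $y$ determines all the coordinates of $z$ if $y\notin O$, and all but one if $y\in O$. This proves i).

Suppose that $(y,z)$ and $(y',z')$ agree on a left half-line and that $y\neq y'$. Lemma \ref{ANNOUNCE}, applied to each $D_k$, shows that $z$ and $z'$ differ arbitrarily far to the left. This contradiction proves ii).

By i), $X$ has zero entropy and no periodic points. The embedding theorem lets us replace it by a conjugate subshift of $\Lambda_{12}$. Properties i) and ii) are preserved, because a conjugacy and its inverse are sliding block codes.

Finally, by i) and ii), any pair of distinct points of $X$ that agree on a left half-line is a shift of the pair $\varphi^{-1}(y^*)$. At most one shift of this pair has its first disagreement at time $0$. So $X$ has at most one fork, and it has one because it is infinite.
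\end{proof}

We now turn $X$ into a firing rule. Let $\xi^*$ be its fork. It belongs to $\Omega$, since an incomplete block can only be followed by $3$. Let $\mathcal L$ be the set of finite words of $X$. Call a word $w$ \emph{ambiguous} if both $w1$ and $w2$ belong to $\mathcal L$. The empty word is ambiguous, because $X$ is infinite, and so are all the finite suffixes of $\xi^*$. Conversely, if all the finite suffixes of some $\xi\in\Omega$ are ambiguous, then $\xi$ is a fork by compactness. Thus every $\xi\in\Omega\setminus\{\xi^*\}$ has a shortest suffix $w(\xi)$ that is not ambiguous, and we put
\begin{equation}\label{PI}
\pi(\xi)=2\quad\text{if }w(\xi)2\in\mathcal L,\qquad\pi(\xi)=1\quad\text{otherwise}.
\end{equation}
This function is locally constant. The sequences that obey it form the subshift
\[
\widetilde X=\big\{a\in\Lambda\ :\ a_t=\pi\big((\sigma^ta)^-\big)\ \text{ whenever }(\sigma^ta)^-\in\Omega\setminus\{\xi^*\}\big\}.
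\]

\begin{Lemma}\label{OBEY}
The subshift $\widetilde X$ is the union of $X$ and of the orbit of one sequence $a^*$, which has past $\xi^*$ and contains the symbol $0$ at time $0$ only. Every non-empty closed set $Z\subset\widetilde X$ with $\sigma Z=Z$ contains $X$.
\end{Lemma}

\begin{proof}
For $\xi\in\Omega\setminus\{\xi^*\}$ and $j\in\{1,2\}$, the definition of $\pi$ gives
\begin{equation}\label{FORCED}
w(\xi)j\in\mathcal L\quad\Longrightarrow\quad j=\pi(\xi).
\end{equation}
Hence $X\subset\widetilde X$.

Let $a\in\widetilde X$ contain no $0$, and let a block of $a$ start at time $s$. We show by induction over the starting times $t\geq s$ of the blocks that $v=a_s\dots a_{t-1}$ satisfies $v1\in\mathcal L$ or $v2\in\mathcal L$. This holds for $t=s$, when $v$ is empty. Assume it for $t$ and put $\xi=(\sigma^ta)^-$. If $v$ is ambiguous, then $va_t\in\mathcal L$. If it is not, then $\xi\neq\xi^*$ and $w(\xi)$ is a suffix of $v$. By (\ref{FORCED}), the symbol $j\in\{1,2\}$ with $vj\in\mathcal L$ is then $\pi(\xi)=a_t$, so again $va_t\in\mathcal L$. In a point of $X$, the symbol $a_t$ is followed by the rest of its block and then by $1$ or $2$. This completes the induction. As $s$ is arbitrary, $a\in X$.

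If $a\in\widetilde X$ and $a_t=0$, then $(\sigma^ta)^-=\xi^*$, because $\pi$ does not take the value $0$. All the later pasts contain a $0$ and so differ from $\xi^*$. The rest of the sequence is therefore determined by $\pi$ and contains no other $0$. This describes the orbit of $a^*$.

The limit points of $\sigma^{-t}a^*$ as $t\to+\infty$ belong to $X$. So $Z$ meets $X$ in every case, and contains it by minimality.
\end{proof}

\section{Asymptotic dynamics in the sensitive set}\label{SECASYMPT}

\subsection{Principal results}

For $0\leq\eta<1$, an \emph{$\eta$-orbit} is a sequence $(x^t)_{t\geq0}$ in $\Sigma^*$ such that $\|x^{t+1}-\rho(x^t)\|\leq\eta$ for all $t$. It models a network subject to bounded noise or to rounding errors. The $0$-orbits are the true orbits.

\begin{Theorem}\label{MAIN}
Let $Y$ be an infinite minimal subshift of zero topological entropy, and let $r\geq1$ and $\delta>0$. There is an inhibitory network with the weights (\ref{WEIGHTS}), with $f_3=f$ and with $\|f_k-f\|_{C^r}<\delta$ for $k=1,2$, that satisfies the conclusions of Lemmas \ref{ZONE} and \ref{ABSORB} and has the following properties.

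\vspace{1ex}
\noindent 1) There are a Cantor set $K\subset\Sigma^*$, which meets $\Delta$ at exactly one point, and a continuous surjection $\kappa:K\to Y$, such that $\rho(K\setminus\Delta)\subset K$ and $\kappa\circ\rho=\sigma\circ\kappa$ on $K\setminus\Delta$. Every point of $Y$ has one preimage, except the points of one orbit, which have at most two.

\vspace{1ex}
\noindent 2) For every $x\in\Sigma\setminus\mathcal N$, the set $\omega(x)$ is the union of $K$ and an at most countable set. It is equal to $K$ if the orbit has only finitely many simultaneous spikes, hence for almost every state with non-negative potentials. The network has no limit cycle, and every point of $\Sigma^*$ is sensitive.

\vspace{1ex}
\noindent 3) The map $\mu\mapsto\kappa_*\mu$ is a bijection between the invariant measures of $\rho$ in $\Sigma^*$ and those of $Y$. Each such $\mu$ has support $K$ and satisfies $\mu(\Delta)=0$, and $\kappa$ is an isomorphism between $(\rho,\mu)$ and $(\sigma,\kappa_*\mu)$.

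\vspace{1ex}
\noindent 4) Suppose that $Y$ is uniquely ergodic, and let $\mu$ be the invariant measure of $\rho$ in $\Sigma^*$. For every continuous $\Psi:\Sigma^*\to\R$ and every $\varepsilon>0$, there are $\eta>0$ and $N_0$ such that all $\eta$-orbits satisfy
\[
\Big|\frac1N\sum_{t=0}^{N-1}\Psi(x^t)-\int\Psi\,d\mu\Big|<\varepsilon\qquad\forall\,N\geq N_0 .
\]
\end{Theorem}

The proof is given in Section \ref{PROOFMAIN}. We first draw the consequences.

\begin{proof}[Proof of part 2) of Theorem \ref{SHORT}]
A transformation of zero entropy of a standard probability space is invertible modulo null sets. The Jewett--Krieger theorem, in its finite entropy form \cite{Kr72,DGS}, states that an invertible ergodic transformation of finite entropy of a non-atomic standard probability space is isomorphic to a minimal uniquely ergodic subshift $Y$. This subshift is infinite, and in our case it has zero topological entropy by the variational principle. Apply Theorem \ref{MAIN} to $Y$. Part 3) gives the measure and the isomorphism. Part 4) and Lemma \ref{ABSORB} give the equidistribution.
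\end{proof}

\begin{Corollary}\label{EXAMPLES}
Each of the following behaviors occurs, for the return map in $\Sigma^*$, in inhibitory networks of three neurons arbitrarily $C^\infty$-close to the reference network.

\noindent i) The unique invariant measure is mixing and has countable Lebesgue spectrum.

\noindent ii) With its unique invariant measure, the map is isomorphic to a prescribed ergodic translation of a torus of any dimension.

\noindent iii) There are uncountably many ergodic measures, all with the same Cantor support.
\end{Corollary}

\begin{proof}
For i), apply Theorem \ref{SHORT} to the time one map of the horocycle flow of a compact hyperbolic surface, which has zero entropy \cite{Gu} and countable Lebesgue spectrum \cite{Pa}. For ii), recall that translations have zero entropy. For iii), apply Theorem \ref{MAIN} to a minimal subshift of zero entropy with uncountably many ergodic measures, such as those of \cite{CK}.
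\end{proof}

In case i), consider any function of finitely many consecutive spikes, with time counted in spikes. Its autocovariance tends to zero and, once the mean is subtracted, its power spectrum is absolutely continuous. These two common signs of chaos thus appear permanently in a network that divides distances by ten at each spike, within each continuity piece. This differs from stable chaos \cite{PT}, where the irregular activity of a finite network is a long transient. Case iii) shows that the countability statement of \cite{CG} has no analogue for the ergodic measures of the sensitive set.

\begin{Remark}\label{ROBUST}
Part 4) also covers small changes of the weights. Such a change does not affect which neurons fire from a given state, and it moves $\rho$ by a uniformly small amount. It keeps $\Sigma^*$ forward invariant, because in (\ref{INCL}) the coordinates that are not reset stay in the interior of their intervals. The orbits in $\Sigma^*$ of the modified network are therefore $\eta$-orbits. If this network has limit cycles in $\Sigma^*$, their statistics approach $\mu$ as the change tends to zero.
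\end{Remark}

None of the behaviors of Corollary \ref{EXAMPLES} i), or ii) in dimension at least two, is possible with fewer neurons.

\begin{Proposition}\label{TWO}
Let $\mu$ be a non-atomic ergodic measure of the return map of an inhibitory network of two neurons, in the sense of Section \ref{SUBMODEL}. Then $(\rho,\mu)$ is isomorphic to an irrational rotation of the circle.
\end{Proposition}

This belongs to the classical theory of contractions with two pieces \cite{Ke,GT}. A direct proof is included in Appendix \ref{APPTWO}.

\subsection{Proof of Theorem \ref{MAIN}}\label{PROOFMAIN}

Take $X$, $\varphi$ and $O$ from Proposition \ref{FORK}. Let $\xi^*$ be the fork and let $\pi$ be given by (\ref{PI}). By Proposition \ref{PROGRAM}, choose an admissible pair that realizes $\pi$ and is so small in $C^{r+1}$ that $\|f_k-f\|_{C^r}<\delta$.

A general orbit only approaches the set $P(\Lambda)$, so it may disobey $\pi$ when the race is very close. We first show that this leaves no trace in the limit.

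Let $(x^t)$ be an $\eta$-orbit. Since $\eta<1$, the points $x^{t+1}$ and $\rho(x^t)$ lie in the same box. So there is $a\in\Lambda$ such that $a_t=\iota(x^t)$ and $x^t\in B(\sigma^ta)$ for all $t\geq0$. We call it a \emph{code} of the $\eta$-orbit. By (\ref{EQUIV}) and Lemma \ref{ZONE}, the distances $d_t=\|x^t-P(\sigma^ta)\|$ satisfy $d_0\leq4$ and $d_{t+1}\leq d_t/10+\eta$. Therefore
\begin{equation}\label{SHADOW}
\|x^t-P(\sigma^ta)\|\leq4\cdot10^{-t}+2\eta\qquad\forall\,t\geq0.
\end{equation}

\begin{Lemma}\label{LIMIT}
Let $a^{(i)}$ be a code of an $\eta_i$-orbit, where $\eta_i\to0$. If $t_i\to+\infty$ and $\sigma^{t_i}a^{(i)}\to a$, then $a\in\widetilde X$.
\end{Lemma}

\begin{proof}
Every shift of $a$ is a limit of the same kind, so it is enough to check the condition that defines $\widetilde X$ at time $0$. Suppose that $a^-\in\Omega\setminus\{\xi^*\}$. Then $P(a)$ belongs to $Q_{\pi(a^-)}$, which is open in $\Sigma^*$. By (\ref{SHADOW}) and the continuity of $P$, the position of the $i$-th $\eta_i$-orbit at time $t_i$ tends to $P(a)$. Hence $a^{(i)}_{t_i}=\pi(a^-)$ for $i$ large, that is, $a_0=\pi(a^-)$.
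\end{proof}

\noindent{\bf Proof of 1).} Put $K=P(X)$. The map $P$ is injective on pasts, and $\varphi(a)$ depends only on $a^-$ by Proposition \ref{FORK}. So $\kappa(P(a)):=\varphi(a)$ defines a surjection $\kappa:K\to Y$. It is continuous because $P:X\to K$ is a quotient map, and its fibers have the stated sizes because those of $\varphi$ do.

The compact set $K$ is homeomorphic to the set of pasts of $X$, so it is totally disconnected. It has no isolated point, since $X$ has none and $P:X\to K$ is at most two-to-one. By Proposition \ref{PROGRAM}, $K\cap\Delta=\{P(\xi^*)\}$.

Let $a\in X$ with $a^-\neq\xi^*$. If $a^-\in\Omega$, then $\iota(P(a))=\pi(a^-)=a_0$, because $X\subset\widetilde X$. If $a^-\notin\Omega$, then $\iota(P(a))=3=a_0$. In both cases (\ref{EQUIV}) gives
\begin{equation}\label{CONJ}
\rho(P(a))=P(\sigma a),
\end{equation}
which proves the remaining assertions.

\vspace{1ex}
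\noindent{\bf Proof of 2).} By Lemma \ref{ABSORB} we may assume that $x\in\Sigma^*$. Let $a$ be a code of its orbit, and let $Z$ be the set of limit points of $\sigma^ta$ as $t\to+\infty$. This set is non-empty and closed, and $\sigma Z=Z$. By (\ref{SHADOW}) we have $\omega(x)=P(Z)$. By Lemmas \ref{LIMIT} and \ref{OBEY} we have $X\subset Z\subset\widetilde X$. Therefore
\begin{equation}\label{OMEGA}
K\subset\omega(x)\subset K\cup\{P(\sigma^ta^*):t\in\Z\}.
\end{equation}
If the orbit has finitely many simultaneous spikes, no element of $Z$ contains a $0$, so $Z=X$ and $\omega(x)=K$.

In particular $\omega(x)$ is infinite for all $x$ in the dense set $\Sigma\setminus\mathcal N$, so there is no limit cycle. By \cite[Theorem 5]{CG}, no point of $\Sigma^*$ is stable.

\vspace{1ex}
\noindent{\bf Proof of 3).} Let $Y_0=Y\setminus O$, $X_0=\varphi^{-1}(Y_0)$ and $K_0=P(X_0)=\kappa^{-1}(Y_0)$. No point of $X_0$ has past $\xi^*$, by i) and ii) of Proposition \ref{FORK}. So $K_0\cap\Delta=\emptyset$, and by (\ref{CONJ}) the maps $P:X_0\to K_0$ and $\kappa:K_0\to Y_0$ commute with the dynamics. They are continuous bijections between Borel sets, hence Borel isomorphisms.

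Since $Y$ has no periodic points, its invariant measures have no atoms and are carried by $Y_0$. Let $\mu$ be an invariant measure of $\rho$ in $\Sigma^*$. By 2) there is no periodic point in $\Sigma^*$, so $\mu$ has no atoms. By Poincar\'e recurrence, $x\in\omega(x)$ for $\mu$-almost every $x$. The right-hand side of (\ref{OMEGA}) differs from $K_0$ by a countable set, so $\mu(K_0)=1$. This gives the bijection and the isomorphisms. Finally, $\mu$ is the image by $P$ of an invariant measure of the minimal subshift $X$, so its support is $K$.

\vspace{1ex}
\noindent{\bf Proof of 4).} Suppose that the inequality fails for some $\eta_i$-orbits and lengths $N_i$, with $\eta_i\to0$ and $N_i\to\infty$. Let $a^{(i)}$ be their codes. Along a subsequence, the measures
\[
\frac1{N_i}\sum_{t=0}^{N_i-1}\delta_{\sigma^ta^{(i)}}
\]
converge weakly to a shift invariant measure $\nu$ on $\Lambda$. Omitting the terms with $t<\sqrt{N_i}$ does not change the limit. So every point of the support of $\nu$ is a limit as in Lemma \ref{LIMIT}, and $\nu(\widetilde X)=1$. The set $\widetilde X\setminus X_0$ is countable and has no periodic points, whence $\nu(X_0)=1$. By (\ref{CONJ}), $P_*\nu$ is invariant under $\rho$, and therefore equals $\mu$. By (\ref{SHADOW}) and the uniform continuity of $\Psi$, the averages of $\Psi$ converge along the subsequence to $\int\Psi\circ P\,d\nu=\int\Psi\,d\mu$. This is a contradiction. \qed

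\section{Conclusion}

In the stable set, piecewise contraction forces periodicity \cite{CG}. In the sensitive set it forces zero entropy on the measures that avoid the discontinuities, and it imposes nothing else on the isomorphism class of a non-atomic ergodic measure. So the question about chaotic attractors has two answers for these measures: positive entropy is impossible, while mixing and Lebesgue spectrum do occur.

The examples also rule out several ways of strengthening the theorem of \cite{CG}. Periodicity of the sensitive dynamics does not follow from smooth branches, polygonal pieces, strong contraction, purely inhibitory interactions and a single contact with the discontinuities, even when all of these are assumed together. It is also not guaranteed in any $C^\infty$ neighborhood of our leaky reference network.

We make no claim that the examples are typical, and \cite{CRB,JL} suggest the opposite. What persists under small perturbations is their statistics, in the sense of part 4) of Theorem \ref{MAIN}. Our results concern the return map, and we have not prescribed the inter-spike intervals that determine the flow in continuous time. Finally, the construction stores a whole subshift in the functions $g_1$ and $g_2$, and it uses the flexibility of the $C^\infty$ class. For exactly leaky neurons with constant weights satisfying (H1)--(H4), at least one of them inhibitory, zero entropy remains necessary by Remark \ref{ALLMEAS}. We do not know which zero entropy systems occur there, or with real analytic $f_i$.

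\section{Appendix: two remaining proofs}

\subsection{Proof of Lemma \ref{ABSORB}}\label{APPABSORB}

Let $s(x)=\min\{x_1,x_2\}/x_3$. The neuron $3$ fires alone if $s>1$, does not fire if $s<1$, and fires together with another neuron if $s=1$. Define
\[
\mathcal N=\Big\{x\in\Sigma\ :\ s(x)\in\Big\{1,\ 5,\ \frac2b,\ \frac3{2b},\ \frac6{5b},\ \frac{30}b\Big\}\Big\}.
\]
In the coordinates $x$ this is a finite union of segments. It is disjoint from $\Sigma^*$, by (\ref{LEVEL}) and the definitions of $Q$ and $R_3$.

\vspace{1ex}
\noindent{\bf Step 1: an orbit that starts outside $\mathcal N$ never has $s=1$.} Write $s=s(x)$ and $s'=s(\rho(x))$. If $s>1$, then by (\ref{RETURN})
\[
s'=\frac1b\min\Big\{2b,\ \min_{k=1,2}G_k(x_k/x_3)+b-5\Big\}\in[1-4/b,\,2].
\]
As the $G_k$ are increasing and fix $5$, in this case $s'=1$ if and only if $s=5$. If $s<1$, then for some $j\in\{0,1,2\}$
\[
s'=\frac{b}{\min\{2b,\ 1/s+b/\ell_j\}}\geq\frac12 .
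\]
In this case $s'=1$ requires $s\in\{2/b,\,3/(2b),\,6/(5b)\}$, and $s'=5$ requires $s=30/b$. These four values are smaller than $1/2$, so before the first time with $s=1$ they can only be taken at time $0$. Going back at most two steps from that first time, we find that the orbit starts in $\mathcal N$.

\vspace{1ex}
\noindent{\bf Step 2: entering $\Sigma^*$.} Let $x\notin\mathcal N$. From time $1$ on, the orbit lies in $[b/6,2b]^3$, so the ratios $x_k/m$ belong to $[1,12]$. This interval is preserved by each $G_k$. If the neuron $3$ fires from such a state, the next state lies in $Q'=[b-4,b+7]^2\times\{b\}$. If it does not, the next state satisfies $x_1,x_2\geq b$ and $x_3\leq b/2+12$, and the neuron $3$ fires from there. Hence $\rho^2(x)$ or $\rho^3(x)$ belongs to $Q'$. On $Q'$ the ratios $x_k/m$ belong to $[1,1.02]$. By (\ref{RETURN}), the following state lies in $Q$, $R_1$, $R_2$ or $R_0$, according as $J$ is $\{3\}$, $\{1\}$, $\{2\}$ or $\{1,2\}$. By Step 1 there is no other case.

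\vspace{1ex}
\noindent{\bf Step 3: simultaneous spikes.} Non-negative potentials correspond to $x\in[1,b]^3$. From such a state, and as long as the neurons fire one at a time, all the ratios $x_k/m$ are at most $b$, so the bound $2b$ in (\ref{RETURN}) is not reached. Each step is then the central projection from a plane $\{x_i=b\}$ to a plane $\{x_j=1\}$, followed by a diffeomorphism onto $\{x_j=b\}$ acting separately on each coordinate. Under such maps, preimages of sets of zero area have zero area. The states from which two neurons fire together lie in finitely many segments. Taking all their successive preimages, we obtain a set of zero area. \qed

\subsection{Proof of Proposition \ref{TWO}}\label{APPTWO}

Let $\tau_i(v)=\int_v^\theta dw/f_i(w)$ be the time that the isolated neuron $i$ needs to reach the threshold from $v$. The quantity $z(\V)=\tau_1(V_1)-\tau_2(V_2)$ is constant between spikes and determines the state at the next spike. So $\rho=E\circ z$ for some Borel map $E$ defined on the compact interval $z(\Sigma)$. Put $F=z\circ E$. For $z<0$,
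\[
F(z)=\tau_1(0)-\tau_2\big(\max\{\alpha,\,v+H_{12}\}\big),\qquad v=\tau_2^{-1}(-z).
\]
Its derivative is $0$ or $f_2(v)/f_2(v+H_{12})\in(0,1)$. Thus $F$ is non-decreasing and $1$-Lipschitz on $\{z<0\}$, and by symmetry the same holds on $\{z>0\}$.

The measure $\bar\mu=z_*\mu$ is invariant and ergodic for $F$. It has no atoms, because $E_*\bar\mu=\mu$. So almost every orbit avoids $0$. An orbit whose sign is eventually constant is eventually monotone, hence convergent, and cannot be equidistributed with respect to $\bar\mu$. Therefore almost every orbit changes sign infinitely often. In particular $q:=F(0^+)<0<p:=F(0^-)$, and
\[
F\big((0,p]\big)\subset[q,p+q],\qquad F\big([q,0)\big)\subset[p+q,p].
\]
An orbit enters $[q,p]$ when it changes sign, so $\bar\mu$ is carried by this interval.

Let $D(z)=\bar\mu([q,z])$ and $c=\bar\mu((0,p])$. The preimage of any point under $F$ is $\bar\mu$-null. Hence invariance and monotonicity give
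\[
D(F(z))=\bar\mu((0,z])=D(z)+c-1\quad(0<z\leq p),\qquad D(F(z))=D(z)+c\quad(q\leq z<0).
\]
So $D$ is an isomorphism between $(F,\bar\mu)$ and the rotation by $c$, which is irrational by ergodicity. In particular $F=z\circ E$ is injective on a set of full measure, and so is $E$. Since $E\circ F=\rho\circ E$, the map $E$ is an isomorphism between $(F,\bar\mu)$ and $(\rho,\mu)$. \qed

\end{document}
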